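# Asymptotically optimal sequential designs for nonlinear multilevel computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an expensive simulator can be emulated when a budget $T$ is spent sequentially on it and on cheaper versions of it. The outputs follow a nonlinear autoregressive model driven by Matérn fields, in any dimension and with level-dependent smoothness. The model is not Gaussian, so the Bayes-optimal design solves a dynamic program. We determine its error to first order. The squared $L^2$ error behaves like $\mathcal C\,T^{-2\nu/d}$, where $\nu$ is the smallest smoothness parameter and $\mathcal C$ is a functional of the realized simulators. No sequential design beats this value with non-vanishing probability, even if it knows the model. One two-stage design attains it for all these models simultaneously, knowing only the dimension and the costs. One-shot designs can lose an arbitrarily large factor.

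## 1 Introduction

Many simulators can be run at several levels of fidelity. To emulate the most accurate one on a fixed budget, the experimenter must decide where to run the code and at which level. Good decisions depend on the size and roughness of the discrepancies between levels, and on how the outputs of different levels are related. None of this is known when the experiment begins.

The classical model for this situation is the autoregressive Gaussian process (GP) of Kennedy and O'Hagan [10]. It was given input-dependent coefficients in [11] and nonlinear links in [13]. Ehara and Guillas [4] proposed the sequential strategy MLASCE, which chooses the next level from the growth of the reproducing kernel Hilbert space (RKHS) norms of the fitted increments. Other sequential criteria appear in [7, 18]. These works leave two questions unanswered. What is the smallest error that a sequential design can reach? Can it be reached without knowing the model?

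The existing theory concerns convergence rates and restricted classes of designs. Ehara and Guillas [4] minimize an upper bound over tensor grids. Cost bounds for multilevel kernel emulators are proved in [3, 16, 19]. Zaytsev and Burnaev [23] optimize a two-level Gaussian model over infinite nested grids. For a given set of simulators, however, rates cannot separate a good allocation from a bad one, because a grid at the top level already has the optimal rate. The benefit of the cheap levels lies in the constant.

Sharp constants are classical for a single Gaussian process on an interval [14]. In that setting Müller-Gronbach and Ritter [12] constructed asymptotically optimal two-stage designs under unknown local smoothness. Hofmann, Müller-Gronbach and Ritter [9] obtained sharp constants for adaptive approximation of scalar stochastic differential equations. These are the closest precedents for our result, and both are univariate and single-level. For transformed Gaussian fields, Hirano and Yajima [8] and Bevilacqua and Araya [2] proved that kriging is asymptotically efficient along a given deterministic design. They do not optimize the design.

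We answer both questions. Theorem 1 shows that the optimal squared error is, to first order,

$$T^{-2\nu/d}\Big(\int\Phi(x)^{d/(d+2\nu)}\,dx\Big)^{(d+2\nu)/d}. \tag{1}$$

Here $\Phi(x)$ is the value of a linear co-kriging problem whose coefficients are the derivatives of the links at the realized outputs. The lower bound covers every sequential design, nested or not, and every predictor. The upper bound is attained by a design that estimates no hyperparameter and needs no bound on the smoothness. To our knowledge, no matching constants were previously known for sequential multi-fidelity emulation.

The main difficulty is the lower bound. A strategy may cluster its runs arbitrarily, and exact nonlinear observations at nearly coincident points cannot be linearized directly. We overcome this with the statistic behind MLASCE, the RKHS norm of the posterior mean, which is controlled under every sequential design. It enters an integration by parts in the style of the van Trees inequality [5]. Several other ingredients are borrowed:

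- The division into cubes and the use of Hölder's inequality follow Zador's quantization theorem [6].
- The removal of low frequencies follows Stein [17].
- Selecting a rule on a small sample of similar subproblems goes back to Robbins [15]. See [22] for explore-then-commit methods in multi-fidelity estimation.

Section 2 sets up the model. Section 3 states the main theorem and gives the algorithm with its error analysis. Section 4 derives numbers of runs for autoregressive hierarchies, and Section 5 contains examples. The two halves of the main proof are in the appendices.

## 2 Multi-fidelity emulation: background and model

### 2.1 Nonlinear autoregressive models

Let $\mathbb D=[0,1]^d$, and write $\|\cdot\|_2$ for the norm of $L^2(\mathbb D)$. The simulators are $y_1,\dots,y_L$, and the target is $y_L$. A run $(x,l)$ returns $y_l(x)$ at cost $t_l$, where $0<t_1\le\dots\le t_L$.

Let $Z_1,\dots,Z_L$ be independent centered Matérn fields with spectral densities

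$$g_l(\omega)=b_l\,(1+|\Lambda_l\omega|^2)^{-\nu_l-d/2},$$

where $b_l,\nu_l>0$ and the matrices $\Lambda_l$ are invertible. Put

$$\nu=\min_l\nu_l,\qquad s=\nu+\frac d2,\qquad r=\frac{2\nu}d,\qquad a=\frac1{1+r}.$$

The roughest levels form the set $J=\{l:\nu_l=\nu\}$. Let $j_*=\max J$ and $t_J=\sum_{j\in J}t_j$. Call a function *tame* if it is $C^\infty$ and each of its derivatives, including the function itself, is bounded by a polynomial.

**Condition 1.** The simulators satisfy

$$y_l(x)=f_l\big(x,y_1(x),\dots,y_{l-1}(x),Z_l(x)\big),\qquad l=1,\dots,L,$$

with tame links $f_l$. For $l\in J$, the derivative of $f_l$ in its last argument is bounded below by a positive constant. For $l\notin J$, the link $f_l$ does not involve $y_1,\dots,y_{l-2}$.

This covers the additive model of [4] and the models $y_l=\rho_l(x)y_{l-1}+Z_l$ of [10, 11]. It covers the model $y_l=f(y_{l-1})+Z_l$ of [13] with a smooth link and a Matérn discrepancy. The size of a discrepancy may depend on the input and on the cheaper outputs. When all $\nu_l$ agree, the dependence between levels need not be hierarchical.

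Solving the recursion gives $(y_1,\dots,y_L)(x)=F(x,Z(x))$ with $F$ tame. Define, at the point $(x,Z(x))$,

$$A(x)=\Big(\frac{\partial F_l}{\partial z_j}\Big)_{l\le L,\ j\in J},\qquad B(x)=\Big(\frac{\partial F_l}{\partial z_j}\Big)_{l,j\in J},\qquad \beta(x)=\prod_{l>j_*}\frac{\partial f_l}{\partial y_{l-1}}.$$

The matrix $B(x)$ is lower triangular, with diagonal entries bounded below by a positive constant. The last row of $A(x)$ is $\beta(x)$ times the last row of $B(x)$.

### 2.2 Sequential design

A *strategy with budget $T$* chooses runs one at a time, as Borel functions of the earlier outputs and an independent random seed. Its total cost is at most $T$. It returns an emulator $\hat y(x)$, a Borel function of $x$, the outputs and the seed. A strategy may depend on the links and on all hyperparameters. It is *one-shot* if its runs do not depend on the outputs.

### 2.3 Reproducing kernel Hilbert spaces and error bounds

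The RKHS $\mathbb H_l$ of $Z_l$ is the Sobolev space $H^{\nu_l+d/2}(\mathbb R^d)$, with squared norm $(2\pi)^{-2d}\int|\hat v|^2/g_l$. Let $\mathbb H=\bigoplus_l\mathbb H_l$ and $\mathbb H_J=\bigoplus_{j\in J}\mathbb H_j$. A change of variables gives

$$\big\|h^\nu v((\cdot-x_0)/h)\big\|_{\mathbb H_J}\le\|v\|_{\mathbb H_J},\qquad 0<h\le1. \tag{2}$$

We use four standard facts.

**(F1)** For non-integer $0<\alpha<\nu_l$, the Hölder norm $\|Z_l\|_{C^\alpha(\mathbb D)}$ has finite moments of all orders. This follows from the theorems of Kolmogorov and Fernique.

**(F2)** If $v\in H^s(\mathbb R^d)$ vanishes on the grid $G_k=\{0,\frac1k,\dots,\frac{k-1}k\}^d$, then $\sup_{\mathbb D}|v|\le Ck^{-\nu}\|v\|_{H^s}$. This is the power function bound of Wu and Schaback [21].

**(F3)** The space $H^s$ is an algebra. There are $C$ and $N$ such that, for smooth $\Psi$ with $\Psi(0)=0$ and vector-valued $v$,

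$$\|\Psi(v)\|_{H^s}\le C(1+\|v\|_\infty)^N\,\|\Psi\|_{C^N(\{|z|\le C\|v\|_\infty\})}\,\|v\|_{H^s}.$$

This is Moser's estimate [20, Ch. 13, §10]. It holds on $\mathbb D$ as well as on $\mathbb R^d$, by extension.

**(F4)** On $\mathbb D$ and on $\mathbb R^d$, the $H^s$ norm is equivalent to the $L^2$ norm plus the top-order Sobolev–Slobodeckij seminorm. In particular, if the $v_i\in H^s(\mathbb R^d)$ are supported in disjoint sets, then $\|\sum v_i\|_{H^s}^2\le C\sum\|v_i\|_{H^s}^2$.

## 3 An optimal two-stage design of multilevel computer experiments

### 3.1 The local co-kriging problem

For an invertible matrix $B$ indexed by $J\times J$, consider the stationary Gaussian model $U=BZ_J$, where $Z_J=(Z_j)_{j\in J}$. A design $\xi$ is a finite subset of $\mathbb D\times J$, with total cost $c(\xi)$. Let $P^2_{B,\xi}(u)$ be the conditional variance of $U_{j_*}(u)$ given the values of $U$ on $\xi$.

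Let $\kappa^u\in\mathbb H_J$ be the conditional covariance of $Z_J(\cdot)$ with $U_{j_*}(u)$. It is the projection of the representer of $v\mapsto(Bv)_{j_*}(u)$ onto the subspace $\{v:Bv=0\text{ on }\xi\}$. Hence

$$B\kappa^u=0\text{ on }\xi,\qquad (B\kappa^u)_{j_*}(u)=\|\kappa^u\|^2_{\mathbb H_J}=P^2_{B,\xi}(u), \tag{3}$$

$$P_{B,\xi}(u)=\max\{w_{j_*}(u):\ w=0\text{ on }\xi,\ \|B^{-1}w\|_{\mathbb H_J}\le1\}. \tag{4}$$

Let $\Gamma_k=G_k\times J$, a design of cost $k^dt_J$. By (F2) and (4),

$$P_{B,\xi}\le C|B|k^{-\nu}\quad\text{on }\mathbb D\text{ whenever }\xi\supseteq\Gamma_k. \tag{5}$$

Define

$$\mathcal I_B(c)=\inf_{c(\xi)\le c}\int_{\mathbb D}P^2_{B,\xi},\qquad \varphi_k(B)=\inf_{c\ge k^dt_J}c^r\mathcal I_B(c),\qquad \varphi(B)=\sup_k\varphi_k(B).$$

Thus $\varphi(B)=\liminf_{c\to\infty}c^r\mathcal I_B(c)$.

**Lemma 1.** *The functions $\varphi_k$ and $\varphi$ are continuous, and $0<\varphi(B)\le C|B|^2$.*

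*Proof.* The upper bound follows from (5). A design of cost $c$ leaves half of $\mathbb D$ at distance at least a constant multiple of $c^{-1/d}$ from its sites. A smooth bump of that width in (4) shows that $P_{B,\xi}\gtrsim c^{-\nu/d}$ there, so $\varphi(B)>0$.

The norms of the spaces $\mathbb H_j$, $j\in J$, are equivalent. Therefore (4) gives $P_{B,\xi}\le(1+C|B'^{-1}B-I|)P_{B',\xi}$ for every $\xi$. Exchanging $B$ and $B'$ proves continuity. ∎

### 3.2 The optimal error

Set

$$\Phi(x)=\beta(x)^2\varphi(B(x)),\qquad \mathcal C=\Big(\int_{\mathbb D}\Phi(x)^a\,dx\Big)^{1/a}.$$

The random variable $\mathcal C$ has moments of all orders. It is positive unless $\beta$ vanishes identically on $\mathbb D$.

**Theorem 1.** *Assume Condition 1, and let $T\to\infty$.*

1. *Uniformly over all strategies with budget $T$,*
$$\mathbb E\big(\mathcal C-T^r\|y_L-\hat y\|_2^2\big)_+\longrightarrow0.$$

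2. *The two-stage strategy of Section 3.3, which depends only on $d$, the costs and $T$, satisfies*
$$\mathbb E\,\big|T^r\|y_L-\hat y\|_2^2-\mathcal C\big|\longrightarrow0.$$

3. *Every family of one-shot strategies satisfies*
$$\liminf T^r\,\mathbb E\|y_L-\hat y\|_2^2\ \ge\ \mathcal C_1:=\Big(\int_{\mathbb D}(\mathbb E\Phi(x))^a\,dx\Big)^{1/a}.$$

Parts 1 and 3 are proved in Appendix A, and part 2 in Appendix B.

By parts 1 and 2, the Bayes risk of the best fully sequential design is $(\mathbb E\mathcal C+o(1))T^{-r}$. Two batches of runs reach this risk, and knowledge of the model gives no first-order advantage.

Minkowski's integral inequality gives $\mathcal C_1\ge\mathbb E\mathcal C$. The inequality is strict unless $\Phi$ is a random multiple of a deterministic function. Outside that case, one batch is not enough even when the model is known.

**Remark 1.** Parts 1 and 2 imply the corresponding statements in probability. In that form they hold under any prior on the links and hyperparameters that is independent of the standardized fields, as one sees by conditioning. They also hold for arbitrary smooth links with the structure of Condition 1 and $\partial_zf_j>0$ for $j\in J$. Such links can be made to satisfy Condition 1 by changing them outside a large box, which alters the simulators with arbitrarily small probability.

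### 3.3 Algorithm and usage of computational resources

A *rule* $\mathsf R$ consists of a nonempty finite list of runs $(u_i,l_i)$ in $\mathbb D$ and continuous weight functions $w_i$ on $\mathbb D$. Its cost is $c(\mathsf R)=\sum t_{l_i}$. On a cell $x_Q+h\mathbb D$, it predicts $y_L(x_Q+hu)$ by

$$\sum_iw_i(u)\,y_{l_i}(x_Q+hu_i).$$

A rule is *rational* if its sites are rational and its weights are polynomials with rational coefficients. Fix an enumeration $\mathsf R_1,\mathsf R_2,\dots$ of the rational rules.

The algorithm rests on a simple observation. The error of a rule at one point can be measured by running the rule in one cell, at a cost that does not depend on the size of the cell. An expensive design can therefore be tested before it is bought.

**Preparation (1).** Let $n=\lceil\sqrt T\rceil$, and let $k$ be the largest integer such that

$$k\,8^{kd}\Big(t_L+\max_{i\le k}c(\mathsf R_i)\Big)\le t_1\log T.$$

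Then $k\to\infty$ as $T\to\infty$. Divide $\mathbb D$ into dyadic *blocks* of side $2^{-k}$.

**Preparation (2).** An *option* is a pair $(\mathsf R_i,q)$ with $i\le k$ and $q\in2^{-k}\{1,\dots,4^k\}$. To execute it on a block $E$, divide $E$ into $\lfloor(qT|E|/c(\mathsf R_i))^{1/d}\rfloor^d$ equal cubic cells and apply $\mathsf R_i$ in each cell. This costs at most $qT|E|$. A *plan* $\pi$ assigns an option to every block, subject to $\sum_Eq_E|E|\le1-2/k$. Its emulator is denoted by $\hat y_\pi$.

**Step 1.** Divide $\mathbb D$ into $N_0^d$ cubes, where $N_0=\lfloor(T/(k^{d+1}t_L))^{1/d}\rfloor$. In each cube, interpolate $y_L$ on the scaled grid $G_k$ by a polynomial of degree less than $k$ in each variable. Call the result $\tilde y$.

**Step 2.** Run $y_L$ at $n$ independent uniform points, and let $\tau$ be the largest value of $|y_L-\tilde y|$ among them. To *clip* a prediction at $x$ means to project it onto $[\tilde y(x)-\tau,\tilde y(x)+\tau]$.

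**Step 3.** For each block $E$ and each option, draw $n$ new independent uniform points in $E$. At each point, run $y_L$, and apply the option in the cell containing that point. Record $|E|$ times the mean squared error of the clipped predictions.

**Step 4.** Choose the plan with the smallest sum of recorded values, and execute it.

**Output.** The clipped emulator $\hat y$ of that plan.

The runs of Steps 1–3 do not depend on any output, so they form one batch. Step 4 solves a multiple-choice knapsack problem and produces the second batch.

Step 1 costs at most $T/k$. There are at most $k8^{kd}$ pairs of a block and an option, so Steps 2 and 3 cost at most $n(t_L+t_1\log T)$. This is less than $T/k$ for large $T$, and the budget is respected.

### 3.4 Error analysis

The algorithm has a guarantee for deterministic simulators that involves no model.

**Theorem 2.** *There is $T_0$, depending only on $d$, the costs and the enumeration, such that for $T\ge T_0$ and all bounded Borel functions $y_1,\dots,y_L$,*

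$$\mathbb E\|y_L-\hat y\|_2^2\le\min_\pi\|y_L-\hat y_\pi\|_2^2+T^{-1/5}\|y_L-\tilde y\|_\infty^2 .$$

*The expectation is over the random points of the algorithm.*

*Proof.* Let $\Delta=\|y_L-\tilde y\|_\infty$. Since $\tau\le\Delta$, every clipped error is at most $2\Delta$.

Clipping cannot increase the error where $|y_L-\tilde y|\le\tau$. By exchangeability, the complementary set has expected measure at most $1/(n+1)$. Hence clipping raises the expected loss of the best plan by at most $4\Delta^2/(n+1)$.

Given $\tau$, each recorded value is an unbiased estimate of the clipped loss of its option on its block. Its standard deviation is at most $4\Delta^2|E|/\sqrt n$. The clipped loss of the chosen plan exceeds the smallest clipped loss by at most twice the sum of all absolute estimation errors. The expected excess is therefore at most $8k4^k\Delta^2/\sqrt n$. Since $k4^k\le\log T$, the two remainders add up to at most $T^{-1/5}\Delta^2$ for large $T$. ∎

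The Lebesgue constant in Step 1 is at most $4^{kd}\le\log T$. For each fixed non-integer $\alpha>0$, comparison with Taylor polynomials then gives

$$\|y_L-\tilde y\|_\infty\le T^{-\alpha/d+o(1)}\|y_L\|_{C^\alpha}. \tag{6}$$

## 4 The special case of an autoregressive hierarchy: optimal numbers of runs

Suppose that every $f_l$ depends on the earlier outputs only through $y_{l-1}$. Then $\Phi$ can be bracketed by single-level quantities.

Let $\mathcal I_j(n)$ be the smallest integrated kriging variance of $Z_j$ with $n$ points. For a Gaussian field the posterior variance does not depend on the outputs, so sequential designs cannot improve on $\mathcal I_j(n)$. Theorem 1 with $L=1$ therefore shows that $\mu_j=\lim n^r\mathcal I_j(n)$ exists for $j\in J$.

Write $\sigma_j(x)=A_{Lj}(x)$. Let $j^-$ be the element of $J$ preceding $j$, with $t_{j^-}=0$ if there is none.

**Proposition 1.** *For every $x$,*

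$$\sum_{j\in J}\big(\mu_j\sigma_j(x)^2\big)^a(t_j-t_{j^-})^{1-a}\ \le\ \Phi(x)^a\ \le\ \sum_{j\in J}\big(\mu_j\sigma_j(x)^2\big)^a(t_j+t_{j^-})^{1-a}.$$

*Proof.* Hölder's inequality gives, for $p_i\ge0$ and $c_i>0$,

$$\sum_ip_ic_i^{-r}\ge\Big(\sum_ip_i^a\Big)^{1/a}\Big(\sum_ic_i\Big)^{-r}, \tag{7}$$

with equality when $c_i$ is proportional to $p_i^a$.

Fix $x$. In the local model, $\beta U_{j_*}=\sum_j\sigma_jZ_j$, and $Z_j(u)$ is determined by $U_j(u)$ and $U_{j^-}(u)$. Observing each $Z_j$ on an optimal design of $n_j$ points costs at most $\sum n_j(t_j+t_{j^-})$ and gives error $\sum\sigma_j^2\mathcal I_j(n_j)$. The equality case of (7) yields the upper bound.

Conversely, let a design have $n_j$ runs at levels $j$ or higher. Its cost is $\sum n_j(t_j-t_{j^-})$, and its outputs involve $Z_j$ at no more than $n_j$ sites. By independence, its error is at least $\sum\sigma_j^2\mathcal I_j(n_j)$. For each $\epsilon>0$ there is $n_0$ such that $\mathcal I_j(n)\ge(1-\epsilon)\mu_j(n+n_0)^{-r}$ for all $n\ge0$. Now apply (7). ∎

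The upper bound corresponds to sampling the $j$-th discrepancy with point density proportional to

$$\Big(\frac{\mu_j\sigma_j(x)^2}{t_j+t_{j^-}}\Big)^{d/(d+2\nu)}.$$

If successive costs grow by a factor of at least $\theta>1$, the two bounds differ by at most a factor $(\theta+1)/(\theta-1)$ in budget. This supports the architecture of [4], with a separate design for each discrepancy, provided that the links are linearized locally and the densities are the ones above.

## 5 Examples

### 5.1 Example 1: an explicit constant

Let $d=L=t_1=1$ and $y_1=f(Z_1)$, where $Z_1$ has covariance $e^{-|x-x'|/\lambda}$. Then $\nu=1/2$, and the Sacks–Ylvisaker theory [14] gives $\mu_1=1/(3\lambda)$. Hence

$$\mathcal C=\frac1{3\lambda}\Big(\int_0^1f'(Z_1(x))\,dx\Big)^2,\qquad \mathcal C_1=\frac1{3\lambda}\,\mathbb Ef'(Z_1(0))^2.$$

These constants have the same form as those found for stochastic differential equations in [9].

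### 5.2 Example 2: an unbounded gain from sequential design

In any dimension, let $y_1=Z_1$ and $y_2=f(y_1)+Z_2$, with $\nu_2>\nu_1$. Then $\Phi(x)=t_1^r\mu_1f'(Z_1(x))^2$, and the cost of the expensive simulator does not appear.

Take a smooth threshold $f$ with $\mathbf 1_{[-\delta,\delta]}\le f'\le\mathbf 1_{[-2\delta,2\delta]}$. Then $\mathcal C_1\gtrsim\delta$. Let $W$ be the volume of $\{x\in\mathbb D:|Z_1(x)|\le2\delta\}$, so that $\mathcal C\lesssim W^{1+r}$.

We have $\mathbb EW\lesssim\delta$. Also $\mathbb EW^2=o(\delta)$, by dominated convergence in the double integral that represents it. Since $W^{1+r}\le\epsilon^rW+W^2/\epsilon$ for every $\epsilon>0$, it follows that $\mathbb E\mathcal C=o(\delta)$. Thus $\mathcal C_1/\mathbb E\mathcal C\to\infty$ as $\delta\to0$.

### 5.3 Example 3: the score of MLASCE

In the additive Gaussian model with correct kernels, the increase of the squared RKHS norm after a run is a squared standardized innovation. It has the $\chi^2_1$ distribution whatever the variance of that level. The score of [4] therefore does not estimate the quantities in Proposition 1. The same insensitivity makes the norm useful in Appendix A, because no choice of design can make it large.

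## 6 Conclusions

For nonlinear autoregressive simulators driven by Matérn fields, the smallest error of a sequential design is given by (1). Two batches reach it without knowledge of the links, the variances or the smoothness parameters.

The result is asymptotic, with $d$ and $L$ fixed. The algorithm enlarges its list of rules very slowly and is not tuned for small budgets. In general $\varphi$ is defined by a Gaussian design problem, and we do not evaluate it in closed form. Links that are themselves rough random fields, and random warpings of the input, are outside Condition 1.

## Appendix A. Proof of Theorem 1, parts 1 and 3

### A.1 A cut-off lemma

**Lemma 2.** *Let $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and let $\epsilon>0$. For all large $k$, every $v\in\mathbb H_J$ that vanishes on $G_k$ satisfies $\|\chi v\|^2_{\mathbb H_J}\le(1+\epsilon)\|v\|^2_{\mathbb H_J}$.*

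*Proof.* It suffices to treat one component $j$. Let $\mathcal A$ be the Fourier multiplier, with symbol proportional to $g_j^{-1/2}$, for which $\|v\|_{\mathbb H_j}=\|\mathcal Av\|_{L^2}$. In Fourier variables, the kernel of $[\mathcal A,\chi]\mathcal A^{-1}$ is bounded by

$$C\,|\hat\chi(\omega-\omega')|\,(1+|\omega-\omega'|)^{s+2}\,(1+|\omega'|)^{-1}.$$

Its restriction to $|\omega'|\le R$ is Hilbert–Schmidt, and the remainder has norm $O(1/R)$ by Young's inequality. So the commutator is compact from $\mathbb H_j$ to $L^2(\mathbb R^d)$.

Suppose the lemma fails along unit vectors $v_n$ vanishing on $G_{k_n}$, with $k_n\to\infty$. Pass to a weak limit $v$. By (F2), $v=0$ on $\mathbb D$. The functions $w_n=v_n-v$ tend weakly to zero, satisfy $\limsup\|w_n\|_{\mathbb H_j}\le1$, and have $\chi w_n=\chi v_n$. Hence

$$\|\chi v_n\|_{\mathbb H_j}\le\|\chi\mathcal Aw_n\|_{L^2}+\|[\mathcal A,\chi]w_n\|_{L^2}\le1+o(1),$$

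a contradiction. ∎

### A.2 A more informative experiment

All estimates below are uniform over strategies. We may therefore condition on the seed and assume that the strategy is deterministic.

Fix $\epsilon,\eta\in(0,1/4)$ and $0<\gamma<\min(\nu,1)$. Take $\chi$ as in Lemma 2, equal to $1$ on $\mathbb D_\eta=[\eta,1-\eta]^d$, and take $k$ large enough for that lemma. Divide $[0,1)^d$ into cells $Q=x_Q+h[0,1)^d$, where

$$1/h=\big\lfloor(\epsilon T/(k^dt_J))^{1/d}\big\rfloor .$$

Introduce coordinates $\zeta_l=y_l$ for $l\in J$ and $\zeta_l=z_l$ for $l\notin J$. By Condition 1, the map $z\mapsto\zeta$ is a triangular bijection of $\mathbb R^L$ for each $x$. Both it and its inverse are tame in all variables, including $x$. Its log-determinant $\mathcal J(x,\zeta)$ is tame and bounded below.

We reveal more than the strategy observes:

- At the start, reveal the whole vector $\zeta$ on every grid $x_Q+hG_k$.
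- For a run $(x,l)$, reveal $\zeta_i(x)$ for all $i\notin J$. Also reveal $\zeta_j(x)$ for the largest $j\in J$ with $j\le l$, if there is one.

By Condition 1, these values determine $y_l(x)$. Let $\mathcal F$ be the $\sigma$-field generated by everything revealed. The emulator is $\mathcal F$-measurable, and so are $B_Q=B(x_Q)$ and $\beta_Q=\beta(x_Q)$.

Let $\xi_Q$ be the set of pairs $(u',j)\in[0,1)^d\times J$ for which $\zeta_j(x_Q+hu')$ has been revealed, and put $c_Q=c(\xi_Q)$. Since the costs increase with the level,

$$\xi_Q\supseteq\Gamma_k,\qquad\sum_Qc_Q\le(1+\epsilon)T. \tag{8}$$

Fix $u\in\mathbb D_\eta$. Let $S$ consist of the grid sites, the test points $x_Q+hu$ and the sites chosen by the strategy. Then $|S|\le Ch^{-d}$. For $z:S\to\mathbb R^L$, let $\|z\|_S$ be the smallest $\mathbb H$-norm of an interpolant. Let $m\in\mathbb H$ be the minimal interpolant of $Z|_S$.

In this appendix, $M$ denotes a nonnegative random variable that may change from line to line. It does not depend on $Q$, and each of its moments is bounded uniformly in $T$, $u$ and the strategy.

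**Lemma 3.** *We have $h^d\|m\|^2_{\mathbb H}\le M$ and $\|m\|_{C^\gamma(\mathbb D)}\le M$. Given $\mathcal F$, the unrevealed coordinates of $\zeta|_S$ have density proportional to $e^{-V}$, where*

$$V=\tfrac12\|z\|_S^2+\sum_{x\in S}\mathcal J(x,\zeta(x))$$

*and $z$ is regarded as a function of $\zeta$. This density decays faster than any power.*

*Proof.* List the points of $S$ with the deterministic ones first. Each later point is determined by the values of $Z$ at the earlier points. By induction, the conditional law of $Z$ given these values is Gaussian, with the usual kriging mean and covariance (compare [1]). Thus $m$ is a conditional expectation of $Z$, and the Hölder bound follows from (F1) and Jensen's inequality.

Each new value increases the squared norm of the interpolant by the square of its standardized innovation. These innovations are successive terms of an independent standard normal sequence, and there are at most $CLh^{-d}$ of them. This proves the bound on $\|m\|_{\mathbb H}$.

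For a deterministic set $S$, a change of variables shows that $\zeta|_S$ has density proportional to $e^{-V}$. This decays faster than any power, because $|\zeta|$ is bounded by a polynomial in $|z|$ and $\mathcal J$ is bounded below.

Consequently, every fixed finite list of coordinates has a marginal density that is finite and positive everywhere. That density does not depend on the set $S$ used to compute it. The ratios of these marginals are conditional densities that remain compatible under further conditioning, at every value of the data. Each newly revealed coordinate is chosen as a function of the values already revealed. Induction on the number of revelations shows that the posterior is the conditional density for the realized list. ∎

Define

$$\Delta_Q=h+\|m(x_Q+h\,\cdot)-m(x_Q)\|_{H^s(\mathbb D)}.$$

We estimate this with (F4). The $L^2$ part is at most $Mh^\gamma$. Rescaling a cell to $\mathbb D$ multiplies the squared top-order seminorm by $h^{2s-d}=h^{2\nu}$. The squared seminorms of $m$ on the cells sum to at most $C\|m\|^2_{\mathbb H}$. Therefore

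$$h^d\sum_Q\Delta_Q^2\le Mh^{2\gamma}+Ch^{2\nu}h^d\|m\|_{\mathbb H}^2\le Mh^{2\gamma}. \tag{9}$$

By (F3), every fixed tame function $\Psi$ satisfies

$$\big\|\Psi\big(x_Q+h\,\cdot,\ m(x_Q+h\,\cdot)\big)-\Psi(x_Q,Z(x_Q))\big\|_{H^s(\mathbb D)}\le M\Delta_Q. \tag{10}$$

### A.3 The information in a cell

Let $P_Q=P_{B_Q,\xi_Q}$, and let $\kappa_Q$ be the function $\kappa^u$ of (3) for this local model and design. Put

$$w_Q=\beta_Q\,\chi\,B_Q\kappa_Q .$$

This function is $\mathcal F$-measurable and supported inside $\mathbb D$, and $\|w_Q\|_{H^s}\le M$.

Let $D_Q$ be differentiation with respect to $\zeta|_S$ in the following constant direction. Its $J$-components at $x\in S$ are $h^\nu w_Q((x-x_Q)/h)$, and its other components are zero. By (3), this direction vanishes on every revealed coordinate.

Define

$$e_Q=h^{-\nu}(y_L-\hat y)(x_Q+hu),\qquad \ell=h^d\sum_Qe_Q^2,\qquad \mathcal P=h^d\sum_Q\beta_Q^2P_Q^2(u).$$

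**Lemma 4.** *We have $h^d\sum_Q\big(2D_Qe_Q-D_Q^2V\big)\ge(1-\epsilon)\mathcal P-Mh^\gamma$.*

*Proof.* As a function of $\zeta$, the target depends on $\zeta_J$ only through $\zeta_{j_*}$, with derivative $\beta$. By (3),

$$D_Qe_Q=\beta(x_Q+hu)\,\beta_QP_Q^2(u)=\beta_Q^2P_Q^2(u)+O(Mh^\gamma). \tag{11}$$

Moreover,

$$D_Q^2V=\|D_Qz\|_S^2+\langle z,D_Q^2z\rangle_S+\sum_{x\in S}D_Q^2\mathcal J .$$

The components of $D_Qz$ and $D_Q^2z$ outside $J$ vanish. We bound the three terms in turn, using that $Z=m$ on $S$.

*First term.* Let $\mathcal B_Q$ and $\mathcal H_Q$ be the first and second derivatives of $z_J$ with respect to $\zeta_J$, expressed in terms of $(x,z)$ and evaluated at $(x_Q+h\,\cdot,\ m(x_Q+h\,\cdot))$. Then $\mathcal B_Q(0)=B_Q^{-1}$, and $D_Qz$ is interpolated by $h^\nu(\mathcal B_Qw_Q)((\cdot-x_Q)/h)$. By (2), (10) and the algebra property,

$$\|D_Qz\|_S\le\|\mathcal B_Qw_Q\|_{\mathbb H_J}\le\|\beta_Q\chi\kappa_Q\|_{\mathbb H_J}+M\Delta_Q .$$

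Since $\xi_Q\supseteq\Gamma_k$, the function $\kappa_Q$ vanishes on $G_k$. Lemma 2, (3) and (9) give

$$h^d\sum_Q\|D_Qz\|_S^2\le(1+\epsilon)\mathcal P+Mh^\gamma .$$

*Second term.* The vector $D_Q^2z$ is interpolated by

$$\phi_Q=h^{2\nu}\big(\mathcal H_Q[w_Q,w_Q]\big)((\cdot-x_Q)/h).$$

The function $m$ lies in the span of the representers of $S$, so $\langle z,D_Q^2z\rangle_S=\langle m,\phi_Q\rangle_{\mathbb H}$. The $\phi_Q$ have disjoint supports. By (2), (F4), (10) and (9),

$$\Big\|\sum_Q\phi_Q\Big\|_{\mathbb H}^2\le Mh^{2\nu}\sum_Q(1+\Delta_Q)^2\le Mh^{2\nu-d}.$$

Together with Lemma 3, this gives $h^d\big|\sum_Q\langle m,\phi_Q\rangle_{\mathbb H}\big|\le Mh^\nu$.

*Third term.* Each site contributes to at most one cell, and its contribution is at most $Mh^{2\nu}$. The total, multiplied by $h^d$, is at most $Mh^{2\nu}h^d|S|\le Mh^{2\nu}$.

Combining these bounds with (11) proves the lemma. ∎

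### A.4 A weighted van Trees inequality

Let $\Xi=((1-\epsilon)\mathcal P-\ell)_+$, so that $\Xi\le M$. We show that $\mathbb E\Xi^3\le Ch^\gamma$.

Given $\mathcal F$, the function $\Xi^2$ is continuously differentiable in the unrevealed coordinates. Since $D_Qe_{Q'}=0$ for $Q'\ne Q$, we have $D_Q(\Xi^2)=2\Xi\,\Xi_Q$, where

$$\Xi_Q=-2h^de_Q(D_Qe_Q)\mathbf 1_{\{\Xi>0\}} .$$

On $\{\Xi>0\}$ we have $\ell\le\mathcal P\le M$. Therefore

$$h^d\sum_Q\big(\Xi_Q^2+2\Xi|e_Q\Xi_Q|\big)\le Mh^d. \tag{12}$$

Write $V_Q=D_QV$. By Lemma 3, integration by parts gives $\mathbb E[\psi V_Q\mid\mathcal F]=\mathbb E[D_Q\psi\mid\mathcal F]$ whenever $\psi$ is $C^1$ and grows polynomially together with its gradient. Apply this to $\psi=\Xi^2(2e_Q-V_Q)$, and use the identity $e_Q^2=(2e_Q-V_Q)V_Q+(e_Q-V_Q)^2$. We obtain

$$\begin{aligned}
\mathbb E[\Xi^2e_Q^2\mid\mathcal F]
&=\mathbb E\big[\Xi^2(2D_Qe_Q-D_Q^2V)+2\Xi\,\Xi_Q(2e_Q-V_Q)+\Xi^2(e_Q-V_Q)^2\mid\mathcal F\big]\\
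&\ge\mathbb E\big[\Xi^2(2D_Qe_Q-D_Q^2V)-\Xi_Q^2-2\Xi|e_Q\Xi_Q|\mid\mathcal F\big],
\end{aligned}$$

where the last step completes the square in $\Xi(e_Q-V_Q)$.

Multiply by $h^d$, sum over $Q$, and apply Lemma 4 and (12). This gives

$$\mathbb E[\Xi^2\ell]\ge(1-\epsilon)\,\mathbb E[\Xi^2\mathcal P]-Ch^\gamma ,$$

which is the inequality $\mathbb E\Xi^3\le Ch^\gamma$.

### A.5 Summation over the cells

The last bound is uniform in $u\in\mathbb D_\eta$, and

$$\|y_L-\hat y\|_2^2\ge h^{2\nu}\int_{\mathbb D_\eta}\ell\,du\ge h^{2\nu}\int_{\mathbb D_\eta}\big((1-\epsilon)\mathcal P-\Xi\big)\,du .$$

By (5), (8) and the definition of $\varphi_k$,

$$\int_{\mathbb D_\eta}P_Q^2\ge\varphi_k(B_Q)\,c_Q^{-r}-C_0\,\eta\,|B_Q|^2k^{-2\nu}.$$

Here and below, $C_0$ depends only on the model and the costs. Note that $T^rh^{2\nu}k^{-2\nu}\to(t_J/\epsilon)^r$.

Put $\Phi_k=\beta^2\varphi_k(B)$ and $W=\sup_{\mathbb D}\beta^2|B|^2$. For large $T$ we obtain

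$$T^r\|y_L-\hat y\|_2^2\ge(1-\epsilon)T^r\sum_Qh^{d/a}\,\Phi_k(x_Q)\,c_Q^{-r}-C_0\,\eta\,\epsilon^{-r}W-\theta_T, \tag{13}$$

where $\theta_T\ge0$ and $\mathbb E\theta_T\to0$ uniformly over strategies. By (7) and (8), the first term on the right is at least

$$\frac{1-\epsilon}{(1+\epsilon)^r}\Big(h^d\sum_Q\Phi_k(x_Q)^a\Big)^{1/a}.$$

This expression does not depend on the strategy. By Lemma 1, $\Phi_k$ is continuous and bounded by $C_0W$, so the Riemann sums converge and dominated convergence applies. Let $T\to\infty$, then $k\to\infty$, then $\eta\to0$, and finally $\epsilon\to0$. This proves part 1.

For a one-shot strategy, the costs $c_Q$ are deterministic once the seed is fixed. Take expectations in (13) before applying (7). The same limits, with $\mathbb E\Phi_k$ in place of $\Phi_k$, prove part 3. ∎

## Appendix B. Proof of Theorem 1, part 2

The *error operator* of a rule acts on functions $U:\mathbb D\to\mathbb C^L$ by

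$$\mathcal EU(u)=U_L(u)-\sum_iw_i(u)\,U_{l_i}(u_i).$$

Let $p=\lfloor\nu\rfloor+1$. Call the rule *exact* if $\mathcal EU=0$ whenever all components of $U$ are polynomials of total degree less than $p$. This notion is used only in the analysis.

Write $\mathrm e_\omega(u)=e^{i\omega\cdot u}$ and $g_j^0(\omega)=b_j|\Lambda_j\omega|^{-2s}$. For an exact rule and a matrix $A$ with columns $A_j$, $j\in J$, define

$$\mathcal V_A(\mathsf R)=\sum_{j\in J}\int_{\mathbb D}\int_{\mathbb R^d}|\mathcal E(A_j\mathrm e_\omega)(u)|^2g_j^0(\omega)\,d\omega\,du .$$

Exactness gives $|\mathcal E(A_j\mathrm e_\omega)|\le C|A_j|\min(1,|\omega|^p)$. Since $p>\nu$, the integral is finite. It is a quadratic form in $A$.

### B.1 Exact rules attain the local constant

**Lemma 5.** *Suppose that the rows of $A$ indexed by $J$ form an invertible matrix $B$, and that row $L$ is $\beta$ times row $j_*$. Then*

$$\inf\{c(\mathsf R)^r\mathcal V_A(\mathsf R):\ \mathsf R\text{ exact and rational}\}\le\beta^2\varphi(B).$$

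*Proof.* Choose $c_n\to\infty$ and designs of cost at most $c_n$ that attain the lower limit $\varphi(B)$. Add $\Gamma_{k_n}$ to the $n$-th design, with $k_n\to\infty$ and $k_n^d=o(c_n)$. Let $P_n$ and $\kappa_n^u$ refer to the enlarged design. Then $\limsup c_n^r\int P_n^2\le\varphi(B)$.

Let $\mathcal E_n$ be the error operator of the rule whose weights are $\beta$ times the co-kriging weights. Then

$$\mathcal E_n(Av)(u)=\beta\langle v,\kappa_n^u\rangle_{\mathbb H_J},\qquad \sum_j\int|\mathcal E_n(A_j\mathrm e_\omega)(u)|^2g_j(\omega)\,d\omega=\beta^2P_n^2(u). \tag{14}$$

Where $P_n(u)>0$, the vector $\kappa_n^u/P_n(u)$ has norm one and lies in the closed span of the representers of points of $\mathbb D$. By (F2), these vectors tend to zero uniformly on $\mathbb D$. They therefore tend weakly to zero, along any sequence of points $u$. Consequently,

$$|\mathcal E_n(Av)(u)|\le o(1)\,P_n(u), \tag{15}$$

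uniformly in $u$ and for $v$ in any compact subset of the complexification of $\mathbb H_J$.

Let $\Pi$ be componentwise tensor polynomial interpolation on $G_p$. The operator $\mathcal E_n(I-\Pi)$ is the error operator of an exact rule $\mathsf R'_n$ of cost at most $(1+o(1))c_n$. Fix $\epsilon>0$, and choose $R$ such that $g_j^0\le(1+\epsilon)g_j$ for $|\omega|>R$ and all $j\in J$. When we apply (15), we first multiply the functions by a fixed smooth cut-off equal to $1$ on $\mathbb D$.

*Low frequencies.* By Taylor's formula, the functions $|\omega|^{-p}(I-\Pi)\mathrm e_\omega$ with $0<|\omega|\le R$ have uniformly bounded derivatives of each order on compact sets. After the cut-off they form a relatively compact subset of $H^s$. By (15), these frequencies contribute at most

$$o(1)\int P_n^2\cdot\sum_j\int_{|\omega|\le R}|\omega|^{2p}g_j^0\,d\omega=o(1)\int P_n^2$$

to $\mathcal V_A(\mathsf R'_n)$.

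*High frequencies.* The functions $\Pi\mathrm e_\omega$, $\omega\in\mathbb R^d$, form a bounded subset of a finite-dimensional space, so (15) applies to them too. By (14) and Minkowski's inequality, the frequencies $|\omega|>R$ contribute at most $((1+\epsilon)\beta^2+o(1))\int P_n^2$.

Since $\epsilon$ is arbitrary, $\limsup c(\mathsf R'_n)^r\mathcal V_A(\mathsf R'_n)\le\beta^2\varphi(B)$.

Finally, for fixed $n$, approximate the sites of $\mathcal E_n$ by rational points, and approximate its weights uniformly by rational polynomials. Composing with $I-\Pi$ gives exact rational rules of the same cost. Their values $\mathcal V_A$ converge to $\mathcal V_A(\mathsf R'_n)$ by dominated convergence. ∎

### B.2 The error of a tiled rule

**Lemma 6.** *Apply a fixed exact rule $\mathsf R$ in every cell of a regular tiling of a fixed cube $E\subseteq\mathbb D$ by cubes of side $h$. As $h\to0$, the resulting emulator $\hat y_h$ satisfies*

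$$h^{-2\nu}\int_E(y_L-\hat y_h)^2\longrightarrow\int_E\mathcal V_{A(x)}(\mathsf R)\,dx\qquad\text{in mean.}$$

*Proof.* Here $M$ denotes a random variable with finite moments of all orders that does not depend on $h$ or the cell.

Choose a non-integer $\alpha<\nu$ with $\alpha+\min(\alpha,1)>\nu$. On a cell $Q$, let $\mathsf P$ be the Taylor polynomial of $Z$ at $x_Q$ of degree $\lfloor\alpha\rfloor$. By (F1), $|Z-\mathsf P|\le Mh^\alpha$ on $Q$, and

$$F(x,Z(x))=F(x,\mathsf P(x))+\partial_zF(x_Q,Z(x_Q))\,(Z-\mathsf P)(x)+O\big(Mh^{\alpha+\min(\alpha,1)}\big).$$

The smooth function $F(x,\mathsf P(x))$ is within $Mh^p$ of a polynomial of degree less than $p$. For $l\notin J$, the field $Z_l$ is within $Mh^{\alpha'}$ of such a polynomial, for some $\alpha'>\nu$. Exactness removes all these polynomials. Hence, for some $\delta>0$,

$$h^{-\nu}(y_L-\hat y_h)(x_Q+hu)=\sum_{l\le L}\sum_{j\in J}A_{lj}(x_Q)\,\vartheta_Q^{lj}(u)+O(Mh^\delta), \tag{16}$$

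where $\vartheta^{lj}_Q=h^{-\nu}\mathcal E\big(\mathbf 1_lZ_j(x_Q+h\,\cdot)\big)$ and $\mathbf 1_l$ is the $l$-th unit vector.

Fix $u$, and put $\psi_l(\omega)=\mathcal E(\mathbf 1_l\mathrm e_\omega)(u)$. The variables $\vartheta_Q^{lj}(u)$ form a stationary Gaussian array, and they are independent for different $j$. The covariance of $\vartheta^{lj}$ and $\vartheta^{l'j}$ at lag $\iota\in\mathbb Z^d$ is

$$\int e^{i\omega\cdot\iota}\,\psi_l(\omega)\overline{\psi_{l'}(\omega)}\;b_j\big(h^2+|\Lambda_j\omega|^2\big)^{-s}d\omega .$$

As $h\to0$, this converges uniformly in $\iota$ to the Fourier transform of the integrable function $\psi_l\overline{\psi_{l'}}g_j^0$. That transform tends to zero as $|\iota|\to\infty$, by the Riemann–Lebesgue lemma.

Isserlis' formula now shows that the average of $\vartheta_Q^{lj}\vartheta_Q^{l'j'}$ over the cells of any fixed subcube has variance tending to zero. This average therefore converges in mean square to $\mathbf 1_{\{j=j'\}}\int\psi_l\overline{\psi_{l'}}g_j^0$.

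The random weights $A_{lj}(x)A_{l'j'}(x)$ are Hölder continuous, with norms at most $M$. Approximate them by step functions on a fixed partition, apply the Cauchy–Schwarz inequality, and then refine the partition. It follows that the square of (16), summed over $Q$ with weight $h^d$, converges in mean to

$$\int_E\sum_j\int|\mathcal E(A_j(x)\mathrm e_\omega)(u)|^2g_j^0(\omega)\,d\omega\,dx .$$

All moments involved are bounded uniformly in $u$, so we may integrate over $u$. ∎

### B.3 Completion of the proof

Let $\mathfrak P$ be the countable set of dyadic step functions $x\mapsto(\mathsf R_x,q(x))$ such that the rules are exact and rational, the values of $q$ are positive dyadic rationals, and $\int q<1$. Each $\pi\in\mathfrak P$ is a plan for all large $T$.

On a cube where $\pi$ is constant, its cells form a regular tiling with $h^{-d}\sim qT/c(\mathsf R)$. Lemma 6 gives

$$T^r\|y_L-\hat y_\pi\|_2^2\longrightarrow\mathcal C_\pi:=\int_{\mathbb D}q(x)^{-r}c(\mathsf R_x)^r\,\mathcal V_{A(x)}(\mathsf R_x)\,dx\qquad\text{in mean.}$$

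Apply Theorem 2 conditionally on $Z$. By (6) and (F1), with $\alpha$ close enough to $\nu$, the expectation of its remainder is $o(T^{-r})$. Hence, for every finite set $\mathfrak P'\subset\mathfrak P$,

$$\limsup T^r\,\mathbb E\|y_L-\hat y\|_2^2\le\mathbb E\min_{\pi\in\mathfrak P'}\mathcal C_\pi .$$

By dominated convergence, the right side may be replaced by $\mathbb E\inf_{\pi\in\mathfrak P}\mathcal C_\pi$.

Now fix a realization of $Z$ and $\epsilon\in(0,1)$. By Lemma 5, each $x$ has an exact rational rule with

$$c(\mathsf R)^r\,\mathcal V_{A(x)}(\mathsf R)<\Phi(x)+\epsilon .$$

Both sides are continuous in $x$, so the same rule works in a neighborhood of $x$. By compactness, one rule works on each cube of a sufficiently fine dyadic partition. Let $q$ approximate uniformly the function

$$(1-\epsilon)\,(\Phi+\epsilon)^a\Big/\int_{\mathbb D}(\Phi+\epsilon)^a .$$

Since $1-ar=a$, we obtain

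$$\inf_{\pi\in\mathfrak P}\mathcal C_\pi\le(1-\epsilon)^{-r}\Big(\int_{\mathbb D}(\Phi+\epsilon)^a\Big)^{1/a}.$$

Letting $\epsilon\to0$ gives $\inf_\pi\mathcal C_\pi\le\mathcal C$.

Thus $X_T=T^r\|y_L-\hat y\|_2^2$ satisfies $\limsup\mathbb EX_T\le\mathbb E\mathcal C$. By part 1,

$$\mathbb E|X_T-\mathcal C|=\mathbb E(X_T-\mathcal C)+2\,\mathbb E(\mathcal C-X_T)_+\longrightarrow0 .$$

This proves part 2. ∎
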